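# A Short Proof of the Performance Bound for Submodular Policy Learning in Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the finite-horizon guarantee of SubMAPL, the policy-learning method of Liu et al. for submodular task allocation with a changing set of agents. The known analysis extends the utility to a continuous domain, differentiates the extension, and applies the theory of stochastic mirror ascent. We prove the same $1/2$-factor bound, with the same hypotheses and constants, directly on the sampled actions. The idea is to center each softmax update at the action that was played. The update then records how unilateral switches change the team utility, and the only error term is its normalizing constant, whose mean is bounded by a symmetry. The argument consists of one elementary lemma and a sum over time. The $1/3$-factor bound for trajectory-level submodular utilities and a high-probability regret bound each follow in a few lines.

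## I. Introduction

Teams that monitor an area or track targets must divide the work while members join and leave. Their contributions overlap, so the team utility is commonly modeled as monotone and submodular. For such open multi-agent systems (OMAS), Liu et al. [1] proposed SubMAPL, in which each agent adds counterfactual marginal gains to the logits of a tabular softmax policy. Their main result [1, Thm. 1] guarantees half of the optimal finite-horizon value, up to explicit tracking, step-size, and benchmark-mismatch terms. For trajectory-level submodular utilities, [1, Thm. 2] removes the mismatch at the price of a factor $1/3$.

The proof in [1] rests on the partition multilinear extension (PME) of [2], a relative of the policy-based extension in [3]. It computes the gradient of the PME, shows that the feedback estimates it without bias, and derives a first-order approximation inequality. It then controls the mirror step by the three-point, Hölder, Young, and Pinsker inequalities. The later work [4] keeps the PME-gradient formulation and treats a limited query budget. With full feedback, its step-size term has constant $(e-2)/2$ in place of $1/4$.

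The factor $1/2$ has an older, discrete explanation. It comes from the exchange inequality for local search [5] and valid utility games [6], which also applies to no-regret play [7], [8]. That approach has been used for online submodular allocation [9] and for games with changing populations [10], [11]. The closest in spirit is [11], which uses realized feedback and obtains high-probability bounds. The results for changing populations require each learner to have low adaptive or shifting regret and measure the error by changes of the comparator, so they do not give the bound of [1]. Adapting their method would take a regret inequality for each agent's mean payoff, followed by a conversion from mean to realized payoffs.

*Contribution:* We give a proof that uses neither a continuous extension nor an agent-level regret theorem.

1. We center the update at the executed action. The exchange inequality then becomes an inequality between policy likelihood ratios that holds for every realization. The sampling error and the second-order error of the update merge into one normalizing constant, which we bound by swapping two summation indices (Lemma 1).
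2. We deduce both theorems of [1], and its regret bound [1, Lem. 5], for every step size and every choice of stagewise maximizer (Theorems 1 and 2).
3. We obtain a high-probability regret bound from the same lemma (Corollary 1).

The individual tools are classical. The exchange inequality goes back to [5], [6] and also occurs inside the proof of [1, Lem. 4]. Reading a change of relative entropy off a multiplicative update follows Freund and Schapire [12]. The index swap is the symmetrization used in textbook proofs that bounded variables are sub-Gaussian [13, Ch. 2]. Our contribution is the centering that lets these tools combine directly.

*Organization:* Section II fixes the model, and Section III describes the algorithm and the terms of the bound. Section IV contains the proofs, and Section V concludes.

*Notation:* We write $[T]=\{1,\dots,T\}$, $[z]_+=\max\{z,0\}$, and $D_{\rm KL}(p\Vert q)=\sum_b p(b)\log(p(b)/q(b))\ge0$, with $0\log 0=0$. For a set function $F$, let $F(U\mid S)=F(S\cup U)-F(S)$. Braces are omitted when $U$ is a singleton.

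## II. System Setup and Problem Formulation

The model and assumptions are those of [1].

### A. Open Decision Process and Policies

At time $t\in[T]$, an exogenous schedule specifies a finite set $\mathcal N_t$ of active agents. Let $N_{\max}=\max_t|\mathcal N_t|$. Agent $i$ has a finite nonempty action set $\mathcal A_i$ and a finite observation set. When active, it observes $o_{i,t}=O_{i,t}(s_t)$ and draws $a_{i,t}\sim\pi^i_t(\cdot\mid o_{i,t})$. These draws are independent given the history $\mathcal H_t$, which comprises the past, the state $s_t$, the active set, and the current policies. States evolve by $s_1\sim\mu_1$ and $s_{t+1}\sim P_t(\cdot\mid s_t,(a_{i,t})_i)$.

Let $\Omega_t=\{(i,b):i\in\mathcal N_t,\ b\in\mathcal A_i\}$, and let $\mathcal I_t$ consist of the subsets of $\Omega_t$ with at most one pair per agent. We call such a subset *complete* if it has a pair for every active agent. The executed set $A_t=\{(i,a_{i,t}):i\in\mathcal N_t\}$ is complete.

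### B. Team Utility and Objective

**Assumption 1 (Submodular Stage Utility).** For each $t$ and $s_t$, the function $F_t=F_t(\cdot\,;s_t):2^{\Omega_t}\to\mathbb R_{\ge0}$ is monotone and submodular, and $F_t(\emptyset)=0$.

**Assumption 2 (Bounded Marginal Gains).** For some $B<\infty$, we have $0\le F_t(e\mid S)\le B$ for all $t$, $s_t$, $S\subseteq\Omega_t$, and $e\in\Omega_t\setminus S$.

We use diminishing returns in the following form. If $F$ is monotone and submodular, then

$$
F(U\mid S')\le F(U\mid S)\qquad\text{for all } U \text{ and all } S\subseteq S'. \tag{1}
$$

For a single element outside $S'$, this is the definition of submodularity. For an element of $S'$, the left side is zero and monotonicity applies. For general $U$, add its elements one at a time.

The value of a policy sequence is $J(\pi)=\mathbb E_\pi\sum_{t=1}^TF_t(A_t;s_t)$, and $J^\star$ is the optimal value over decentralized policy sequences. The stagewise optimum at the current state is $F_t^\star=\max_{A\in\mathcal I_t}F_t(A;s_t)$.

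## III. SubMAPL in Centered Form

### A. Policy Update and Migration

In SubMAPL [1], $\pi_t^i(\cdot\mid o)$ is the softmax of a row $\theta^i(o,\cdot)$ of finite logits. Fix a step size $\eta>0$. After sampling, each active agent adds $\eta\,\widehat g_{i,t}(b)$ to $\theta^i(o_{i,t},b)$ for every $b\in\mathcal A_i$, where

$$
\widehat g_{i,t}(b)=F_t\big((i,b)\mid A_t^{-i}\big),\qquad A_t^{-i}=A_t\setminus\{(i,a_{i,t})\}.
$$

Agents that stay keep their tables, arriving agents receive finite logits, and departing agents are dropped. We denote the resulting policy sequence by $\widehat\pi$. Unmarked expectations refer to its trajectory.

Let $x_{i,t}$ and $x_{i,t}^+$ be the strictly positive distributions in row $o_{i,t}$ before and after the update. Define

$$
d_{i,t}(b)=\widehat g_{i,t}(b)-\widehat g_{i,t}(a_{i,t}),
$$

which is the change in team utility if agent $i$ alone switches to $b$. A softmax is unchanged when a constant is subtracted from all its logits, so

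$$
x_{i,t}^+(b)=\frac{x_{i,t}(b)\,e^{\eta d_{i,t}(b)}}{Z_{i,t}},\qquad
Z_{i,t}=\sum_{b\in\mathcal A_i}x_{i,t}(b)\,e^{\eta d_{i,t}(b)}. \tag{2}
$$

### B. Comparator and Tracking Variation

Let $x_t^\star=(x_{i,t}^\star)_{i\in\mathcal N_t}$ be any product distribution on complete sets $Y$ that maximizes the mean of $F_t(Y)$. That mean is by definition the PME on the categorical face, so $x_t^\star$ is the comparator of [1]. It need not be a point mass. Set

$$
\Phi_t=\sum_{i\in\mathcal N_t}D_{\rm KL}(x_{i,t}^\star\Vert x_{i,t}),\qquad
\Gamma_t=\sum_{i\in\mathcal N_t}D_{\rm KL}(x_{i,t}^\star\Vert x_{i,t}^+).
$$

In [1], these divergences are summed over entire policy tables. The values are the same, because there the comparator table, the current table, and the updated table agree outside the observed rows. Define

$$
K_T=\Phi_1+\sum_{t=1}^{T-1}[\Phi_{t+1}-\Gamma_t]_+ .
$$

The mean of the last sum is the open-system KL tracking variation $\mathcal V_T^{\rm open}$ of [1], so $\mathbb E K_T=\mathbb E\Phi_1+\mathcal V_T^{\rm open}$. The two error terms of [1] are therefore

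$$
\mathcal C_T=\frac{\mathbb E K_T}{2\eta}+\frac{\eta TN_{\max}B^2}{4},\qquad
\Delta_T=\Big[J^\star-\mathbb E\sum_{t=1}^TF_t^\star\Big]_+ .
$$

## IV. Performance Analysis

### A. Stagewise Bound

**Lemma 1 (One Centered Step).** *Under Assumptions 1 and 2, the following hold for each $t\in[T]$.*

*1) For every realization,*

$$
\eta\big(F_t^\star-2F_t(A_t)\big)\le\Phi_t-\Gamma_t+\sum_{i\in\mathcal N_t}\log Z_{i,t}. \tag{3}
$$

*2) For every $i\in\mathcal N_t$,*

$$
\mathbb E[Z_{i,t}\mid\mathcal H_t]\le e^{\eta^2B^2/2}. \tag{4}
$$

*Proof.* Drop the index $t$ and number the active agents $1,\dots,n$.

1\) Let $Y=\{(i,y_i):i\in[n]\}$ be any complete set. Write $A_{\le i}$ and $Y_{\le i}$ for the pairs of the first $i$ agents, and put

$$
W_i=F(A\cup Y_{\le i})-F(A_{\le i}).
$$

Then $W_0=F(A)$, and $W_n\ge F(Y)-F(A)$ by monotonicity. Since $A_{\le i-1}\subseteq A^{-i}\subseteq A\cup Y_{\le i-1}$, inequality (1) gives

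$$
\begin{aligned}
W_i-W_{i-1}&=F\big((i,y_i)\mid A\cup Y_{\le i-1}\big)-F\big((i,a_i)\mid A_{\le i-1}\big)\\
&\le\widehat g_i(y_i)-\widehat g_i(a_i)=d_i(y_i).
\end{aligned}
$$

Summing over $i$ and taking logarithms in (2), we obtain

$$
\eta\big(F(Y)-2F(A)\big)\le\eta\sum_i d_i(y_i)=\sum_i\log\frac{x_i^+(y_i)}{x_i(y_i)}+\sum_i\log Z_i .
$$

Keep $A$ fixed and average over $Y\sim x^\star$. The sum of log-ratios becomes $\Phi-\Gamma$. The mean of $F(Y)$ is at least $F^\star$, because by monotonicity some complete set attains $F^\star$, and the point mass at that set is a product distribution. This proves (3).

2\) Condition on $\mathcal H$ and $A^{-i}$. This fixes $\widehat g_i$, whose values lie in $[0,B]$, while $a_i$ still has law $x_i$. The conditional mean of $Z_i$ is thus

$$
\sum_{a,b}x_i(a)x_i(b)\,e^{\eta(\widehat g_i(b)-\widehat g_i(a))}
=\sum_{a,b}x_i(a)x_i(b)\cosh\!\big(\eta(\widehat g_i(b)-\widehat g_i(a))\big)
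\le\cosh(\eta B),
$$

where the equality averages the sum with its copy under $a\leftrightarrow b$. Finally, $\cosh z\le e^{z^2/2}$ by comparing power series, since $(2k)!\ge2^kk!$. Averaging over $A^{-i}$ proves (4). ∎

### B. Performance Bound in the General Case

The main theorem now follows by summation.

**Theorem 1 (Finite-Horizon Performance Bound [1, Thm. 1]).** *Under Assumptions 1 and 2, for every $\eta>0$,*

$$
\tfrac12J^\star-J(\widehat\pi)\le\mathcal C_T+\tfrac12\Delta_T .
$$

*Proof.* Since $\Gamma_T\ge0$,

$$
\sum_{t=1}^T(\Phi_t-\Gamma_t)=\Phi_1+\sum_{t=1}^{T-1}(\Phi_{t+1}-\Gamma_t)-\Gamma_T\le K_T .
$$

Summing (3) therefore gives, for every realization,

$$
\sum_{t=1}^T\Big(\tfrac12F_t^\star-F_t(A_t)\Big)\le\frac{K_T+L_T}{2\eta},
\qquad L_T=\sum_{t=1}^T\sum_{i\in\mathcal N_t}\log Z_{i,t}. \tag{5}
$$

By Jensen's inequality and (4), each of the at most $TN_{\max}$ terms of $L_T$ has mean at most $\eta^2B^2/2$. Hence

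$$
\tfrac12\,\mathbb E\sum_{t=1}^TF_t^\star-J(\widehat\pi)\le\mathcal C_T . \tag{6}
$$

The claim follows because $J^\star\le\mathbb E\sum_tF_t^\star+\Delta_T$. ∎

The left side of (6) is the dynamic $1/2$-approximation regret of [1], so (6) is exactly [1, Lem. 5]. As in [1], the term $\mathcal C_T$ depends on the learner's trajectory and need not be sublinear in $T$.

**Remark 1 (Role of the Centering).** A regret analysis compares $\widehat g_i(y_i)$ with the mean gain $\langle\widehat g_i,x_i\rangle$, whereas the exchange inequality compares it with the realized gain $\widehat g_i(a_i)$. In [1], the PME, its gradient formula, and unbiasedness connect the two, and the mirror step is then bounded separately. In (2), the realized gain is already the reference point. The update therefore enters as an identity, and the single estimate (4) replaces both parts of that analysis.

Because (5) holds for every realization, it also gives a tail bound. Theorems 1 and 2 do not depend on it.

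**Corollary 1 (High-Probability Regret Bound).** *Let Assumptions 1 and 2 hold, with $N_{\max}\ge1$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\sum_{t=1}^T\Big(\tfrac12F_t^\star-F_t(A_t)\Big)\le\frac{K_T+N_{\max}\log(1/\delta)}{2\eta}+\frac{\eta TN_{\max}B^2}{4}.
$$

*Proof.* Pad the list $(Z_{i,t})_{i\in\mathcal N_t}$ with ones to length $N_{\max}$. Its geometric mean is at most its arithmetic mean, so (4) gives

$$
\mathbb E\Big[\prod_{i\in\mathcal N_t}Z_{i,t}^{1/N_{\max}}\,\Big|\,\mathcal H_t\Big]\le e^{\eta^2B^2/2}.
$$

Conditioning successively on $\mathcal H_T,\dots,\mathcal H_1$ yields $\mathbb E\,e^{L_T/N_{\max}}\le e^{T\eta^2B^2/2}$. By Markov's inequality, $L_T\le N_{\max}\big(T\eta^2B^2/2+\log(1/\delta)\big)$ with probability at least $1-\delta$. Substitute this into (5). ∎

### C. Performance Bound With a Submodular Finite-Horizon Utility

For completeness, we derive the second theorem of [1]. The additional step is the greedy comparison of [5], used as in [1].

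**Assumption 3 (Time-Expanded Submodular Utility [1]).** There are a normalized monotone submodular function $\bar F$ and families $\bar{\mathcal I}_1,\dots,\bar{\mathcal I}_T$ of subsets of its ground set, none depending on the policy, with the following property. Along every feasible execution and at every time $t$, a map $A\mapsto\bar A$ from $\mathcal I_t$ onto $\bar{\mathcal I}_t$ satisfies

$$
F_t(A;s_t)=\bar F(\bar A\mid\bar A_{1:t-1}),
$$

where $\bar A_{1:t}=\bar A_1\cup\dots\cup\bar A_t$ collects the images of the executed sets.

**Theorem 2 (Approximation Under Time-Expanded Submodularity [1, Thm. 2]).** *Under Assumptions 1–3,*

$$
J(\widehat\pi)\ge\tfrac13J^\star-\tfrac23\mathcal C_T .
$$

*Proof.* Let $(\bar A_t)$ come from a run of SubMAPL, and let $(\bar Y_t)$ come from an independent run of an arbitrary policy sequence $\pi$. Their total utilities telescope to $\bar F(\bar A_{1:T})$ and $\bar F(\bar Y_{1:T})$. Monotonicity, (1), and Assumption 3 give, in this order,

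$$
\bar F(\bar Y_{1:T})-\bar F(\bar A_{1:T})
\le\sum_t\bar F(\bar Y_t\mid\bar A_{1:T}\cup\bar Y_{1:t-1})
\le\sum_t\bar F(\bar Y_t\mid\bar A_{1:t-1})
\le\sum_tF_t^\star ,
$$

where $F_t^\star$ is evaluated along the SubMAPL run. Taking expectations and optimizing over $\pi$ gives $J^\star-\mathbb E\sum_tF_t^\star\le J(\widehat\pi)$. Since $J(\widehat\pi)\ge0$, this implies $\Delta_T\le J(\widehat\pi)$. Theorem 1 now yields $\tfrac12J^\star\le\tfrac32J(\widehat\pi)+\mathcal C_T$, which is the claim. ∎

## V. Conclusion

This paper proved the performance bounds of SubMAPL with their original hypotheses and constants. Once the update is centered at the executed action, the main theorem needs only a telescoping sum over agents, a symmetry in two actions, and a sum over time. The same argument controls the realized regret with high probability. It relies on exact marginal gains for all local actions, and we leave its extension to the budgeted feedback of [4] for future work.
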